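\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wn}{\widetilde{N}}
\newcommand{\lam}{\lambda}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\overline{\Xi}}
\newcommand{\bL}{\overline{\Lambda}}
\newcommand{\SR}{\mathrm{SR}}
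\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\vs}{\varsigma}

\begin{document}

\title{Long-Horizon Efficient Frontiers in Contagious Markets:\\ Growth Law, Critical Exponent and a Second Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how the best attainable Sharpe ratio $\SR(T)$ grows with the horizon $T$ in a jump-diffusion market with constant risk premia. Jumps follow an irreducible multivariate Hawkes process with a directly Riemann integrable kernel and branching ratio $n$. Suppose that the standard deviation of each jump size exceeds the absolute value of its mean. We prove that $\log(1+\SR(T)^2)$ is then comparable, uniformly in $T$, to its value in the Poisson market with the same mean intensity. The condition on jump sizes is sharp. If moreover the kernel has a finite first moment and only portfolios exposed to jumps earn a premium, we find the exact first-order asymptotics as $(n,T)\to(1,\infty)$. They are governed by the positive root $\gamma^*$ of an explicit quadratic; in particular, $\SR(T)^2=T^{\gamma^*+o(1)}$ at $n=1$. For one asset driven by one source of jumps, the Sharpe ratio is bounded for every risk premium if and only if $n$ exceeds an explicit threshold, which can be larger than one.
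\end{abstract}

\section{Introduction}

Large price movements arrive in clusters and spread from one asset to another. The mutually exciting processes of \cite{hawkes} are the usual way to build this into a jump-diffusion model; see \cite{acl}. The strength of contagion is measured by the \emph{branching ratio} $n$, which in one dimension is the mean number of jumps triggered directly by one jump. Some estimates from high-frequency data place $n$ at or near the critical value one \citep{hbb}.

Portfolio choice under such contagion was first studied by \cite{ah}, for expected utility. \cite{sz} treat the mean-variance criterion with exponential kernels and express the efficient frontier through a non-local partial differential equation. They then ask how contagion moves the frontier, and how the result compares with a Poisson model. Their answers are numerical and concern one asset. They report that their computation is already impractical in dimension two, and they leave non-exponential kernels for future work.

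In this paper we address these questions analytically, for long horizons, any number of assets and general kernels. The frontier at horizon $T$ is a half-line in the plane of standard deviation and mean. Its slope $\SR(T)$ is the best Sharpe ratio attainable by dynamic trading, and we study
\[
G(T):=\log\big(1+\SR(T)^2\big).
\]
When returns have stationary independent increments, $G$ is linear in $T$, so the variance needed to reach a given expected discounted gain decays exponentially. We determine how much of this benefit of time survives contagion.

Throughout, risk premia are constant, the diffusion is non-degenerate, the baseline intensity is bounded above and away from zero, and the kernel is irreducible and directly Riemann integrable. We call jump sizes \emph{dispersed} if the standard deviation of each exceeds the absolute value of its mean. We call the premium \emph{spanned} if portfolios without jump exposure earn no premium. The example of \cite{sz} has both properties. Our results are the following.

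\begin{itemize}
\item \emph{Growth law} (Theorem \ref{thm:law}). For dispersed jump sizes, $G(T)$ lies between two constant multiples of its explicit counterpart in the Poisson market with the same mean intensity. If the premium is also spanned, $G(T)$ has order $T$ for $n<1$ and is bounded for $n>1$. At $n=1$ it has order $\log T$ for kernels with a finite first moment, and order $T^{1-\iota}$ for univariate kernels whose integrated tail is asymptotic to a multiple of $t^{-\iota}$, $0<\iota<1$.

\item \emph{Critical exponent} (Theorem \ref{thm:crit}). Assume dispersed jump sizes, a spanned premium, a convergent baseline and a fixed kernel shape with a finite first moment. As $(n,T)\to(1,\infty)$ in any manner,
\[
G(T)\sim\gamma^*\Big(\log\min\{T,|1-n|^{-1}\}+\kappa(1-n)^+T\Big),
\]
where $1/\kappa$ is the mean delay of excitation and $\gamma^*$ solves an explicit quadratic equation. Thus one exponent describes nearly unstable, critical and slightly supercritical markets. The Poisson model can miss it by a large factor.

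\item \emph{A second threshold} (Theorem \ref{thm:second}). For one asset exposed to one source of jumps, the Sharpe ratio is bounded for every risk premium exactly when $n>n_*$, where $n_*$ is an explicit function of the first two moments of the jump size. We have $n_*>1$ precisely when the absolute mean jump exceeds its standard deviation. In that case the Sharpe ratio can grow exponentially although the mean intensity grows exponentially too. The dispersion condition in the growth law is sharp, including its boundary case.
\end{itemize}

For a fixed horizon, the frontier of a general semimartingale market is described by the opportunity process of \cite{ck}. Explicit solutions with memory are available in affine and quadratic Volterra models \citep{amp,dg}, and \cite{ww} study variance-optimal hedging in a rough Hawkes--Heston model. In the present market the squared price of risk is a rational function of the intensity, so the affine formulas do not apply. Long-run investment in diffusion factor models is treated by \cite{gr}, and asymptotic arbitrage by \cite{fs} and \cite{hj}. A squared correlation of $1/2$ is known to be a special value for variance-optimal measures in diffusion models \citep{hobson}; our dispersion condition is its analogue for jumps.

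Critical and nearly unstable Hawkes intensities have square-root diffusion and Gamma limits \citep{jr,hx,klm}. For such a diffusion, exponents solving quadratic equations are familiar from the Hartman--Watson law \citep{yor}. These facts suggest the value of $\gamma^*$ but do not prove it. The quantity $e^{-G(T)}$ is a vanishing expectation, which weak convergence does not control, and it is sensitive to periods of low intensity. Even the uniform integrability of the reciprocal intensity is left unproved in \citet[Remark 4.8]{hm}. We therefore work directly with the Hawkes process. Three general ideas are borrowed: bounding an exponential functional by a change of measure \citep{de}, following one line of descent in a branching process \citep{lpp}, and superexponential replacement \citep{kov}.

Section \ref{sec:prob} sets up the problem. Section \ref{sec:deri} explains the exponent heuristically and states the estimates we need. Section \ref{sec:main} contains the three theorems and their proofs. Section \ref{sec:exm} evaluates an example, and Section \ref{sec:con} concludes. The longer proofs of lemmas are in Appendices \ref{app:opp}--\ref{app:exp}.

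\section{Problem formulation}
\label{sec:prob}

For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. Inequalities and scalar functions act entrywise, and $\one$ is the vector of ones. We write $*$ for convolution on $[0,\infty)$ and $(f*\dd N)(t):=\int_{(0,t)}f(t-s)\,\dd N(s)$. Constants $C$ may change from line to line and never depend on time. The relation $f\asymp g$ means $g/C\le f\le Cg$.

\subsection{Probabilistic setup and Hawkes jump modeling}

Let $N=(N_1,\dots,N_m)^\top$ be a point process without common jumps, with intensity
\begin{equation}\label{eq:lam}
\lam(t)=a(t)+(\phi*\dd N)(t),
\end{equation}
and let $\wn:=N-\int_0^\cdot\lam\,\dd t$.

\begin{ass}\label{ass:N}
The baseline $a$ is Borel and $0<\underline a\le a_l(t)\le\overline a<\infty$. The entries of the $m\times m$ kernel $\phi$ are nonnegative, Borel and directly Riemann integrable. The matrix $K:=\int_0^\infty\phi\,\dd t$ is nonzero and irreducible.
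\end{ass}

The branching ratio $n$ is the spectral radius of $K$. The model of \cite{sz} has $\phi_{lj}(t)=\beta_{lj}e^{-\alpha_lt}$ and $a_l(t)=\lam_{l\infty}+(\lam_{l0}-\lam_{l\infty})e^{-\alpha_lt}$. It is covered when $\beta$ is irreducible and all $\lam_{l\infty}>0$.

Direct Riemann integrability gives $\|\phi\|_*:=\sum_{j\ge0}\sup_{[j,j+1]}|\phi|<\infty$. Since $\phi$ is bounded, $|N|$ is dominated by a linear birth process with immigration. Hence all moments of $N(t)$ and $\lam(t)$ are locally bounded in $t$. Define
\[
R:=\sum_{j\ge1}\phi^{*j},\qquad h(t):=\one+\int_0^tR(s)\one\,\dd s,\qquad \Lambda(t):=1+\int_0^t|R(s)|\,\dd s .
\]
Then $h=\one+\phi*h$, and solving the linear equation \eqref{eq:lam} gives
\begin{equation}\label{eq:rep}
\lam=\Eb[\lam]+R*\dd\wn,\qquad \underline a\,h\le\Eb[\lam]=a+R*a\le\overline a\,h .
\end{equation}

\begin{lemma}\label{lem:res}
There is a constant $C_h$, valid for all kernels $c\phi$ with $c\in[1/2,2]$, such that $h_j(t)\le C_hh_l(t)$ for all $j,l,t$. Hence $\Eb[\lam_l]\asymp h_l\asymp\Lambda$. The function $\Lambda$ is bounded if $n<1$ and grows at least exponentially if $n>1$. If $n=1$, then $R$ is bounded.
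\end{lemma}

\begin{proof}
Choose $A$ such that $K_A:=\int_0^A\phi\,\dd t$ is nonzero and irreducible. The function $f=h(A+\cdot)$ satisfies $f\le(1+|K||h(A)|)\one+\phi*f$, so $h(A+t)\le Ch(t)$. Since $h$ is nondecreasing, $h_l(A+t)\ge(K_A)_{lj}h_j(t)$. Irreducibility gives $C_h$, with the stated uniformity.

If $n<1$, then $\Lambda\le1+\sum_j|K^j|<\infty$. If $n>1$, take $A$ so large that $K_A$ has spectral radius above one and use $\Lambda(jA)\ge|K_A^j|$. If $n=1$, take $v>0$ with $Kv=v$. Then $R_{lj}v_j/v_l$ is the renewal density of the Markov renewal process with transition density $\phi_{lj}v_j/v_l$. The Markov property at its first point in $[s,s+1]$ gives $\sup_s\int_s^{s+1}|R|\,\dd t<\infty$. Now $R=\phi+R*\phi$ is bounded because $\|\phi\|_*<\infty$.
\end{proof}

\subsection{Financial market with contagion risk}

There is a risk-free asset with rate $r$, and there are $k$ risky assets with prices
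\[
\dd S(t)=\mathrm{Diag}[S(t-)]\Big((r\one+B)\,\dd t+\sigma\,\dd W(t)+\sum_{l=1}^mJ_l\big(Z_l(t)\,\dd N_l(t)-\Eb[Z_l]\lam_l(t)\,\dd t\big)\Big).
\]

\begin{ass}\label{ass:S}
The vectors $B\ne0$ and $J_1,\dots,J_m$ in $\Rb^k$ and the matrix $\sigma$ are constant, and $\sigma\sigma^\top$ is positive definite. The successive jump sizes of component $l$ are i.i.d.\ copies of a variable $Z_l$ with $0<\Eb[Z_l^2]<\infty$. The Brownian motion $W$, the process $N$ and the $m$ sequences of jump sizes are independent. The filtration $(\Fc_t)$ is generated by $W$ and the marked point process.
\end{ass}

Positivity of prices plays no role below. We put
\begin{gather*}
\eta_l:=\Eb[Z_l^2]^{1/2}J_l,\qquad \rho_l:=\frac{\Eb[Z_l]}{\Eb[Z_l^2]^{1/2}},\qquad w_l(p):=\Eb\big[(1+Z_l\,p\cdot J_l)^2\big]=1+2\rho_l\,p\cdot\eta_l+(p\cdot\eta_l)^2,\\
\Sigma(\lam):=\sigma\sigma^\top+\sum_l\lam_l\eta_l\eta_l^\top,\qquad\theta:=B^\top(\sigma\sigma^\top)^{-1}B,\qquad q_l(x,y):=\tfrac12x^2+2\rho_lxy+y^2 .
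\end{gather*}
Assumptions \ref{ass:N} and \ref{ass:S} are always in force. The following two conditions, dispersion and spanning, are imposed only where stated:
\begin{align}
&\rho_l^2<1/2\quad\text{for all }l, \tag{D}\label{D}\\
&B=\textstyle\sum_lb_l\eta_l\quad\text{for some }b\in\Rb^m. \tag{S}\label{S}
\end{align}
Condition \eqref{S} is automatic when the vectors $J_l$ span $\Rb^k$.

A strategy is a predictable process $\pi$ of amounts held in the risky assets. It is admissible if $\Eb\int_0^T\pi^\top\Sigma(\lam)\pi\,\dd t<\infty$. Its self-financing wealth $X$ then satisfies $\Eb[\sup_{t\le T}X(t)^2]<\infty$.

\begin{pro}
Given $X(0)=x_0$ and $\xi\ge x_0e^{rT}$, minimize $\mathrm{Var}[X(T)]$ over admissible strategies subject to $\Eb[X(T)]=\xi$.
\end{pro}

The gains $\Gamma=X(T)-x_0e^{rT}$ form a linear space that depends on neither $x_0$ nor $r$. Let $\SR(T)$ be the supremum of $\Eb[\Gamma]/\mathrm{Var}[\Gamma]^{1/2}$ over its nonzero elements. Minimizing over the multiples of each gain shows that
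\begin{equation}\label{eq:G}
\inf_\Gamma\Eb\big[(1+\Gamma)^2\big]=\frac1{1+\SR(T)^2}=e^{-G(T)},
\end{equation}
and the efficient frontier is
\[
\mathrm{Var}[X^*(T)]=\frac{(\xi-x_0e^{rT})^2}{e^{G(T)}-1}.
\]
In the notation of \cite{sz}, $G(T)=-g(0,\lam_0)$. From now on we take $r=0$ and $X(0)=1$, so that $e^{-G(T)}=\inf_\pi\Eb[X(T)^2]$. The function $G$ is nondecreasing, since the investor may stop trading.

Our benchmark is the Poisson market with deterministic intensity $\Eb[\lam(t)]$. By \citet[Corollary 4.1]{sz}, its frontier has the same form, with $G$ replaced by
\[
G_P(T):=\int_0^TB^\top\Sigma\big(\Eb[\lam(t)]\big)^{-1}B\,\dd t .
\]

\subsection{Nearly critical markets}

To study the transition at $n=1$, we fix the shape of the kernel and vary its size.

\begin{ass}\label{ass:C}
Condition \eqref{S} holds and $a(t)\to\lam_\infty$ as $t\to\infty$. The kernel is $\phi=n\phi_0$ with $n\in[1/2,2]$, where $K_0:=\int_0^\infty\phi_0\,\dd t$ has spectral radius one and $\int_0^\infty t|\phi_0(t)|\,\dd t<\infty$. All data other than $n$ are fixed.
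\end{ass}

Under this assumption, constants $C$ do not depend on $n$. Choose positive vectors $u,v$ with
\[
u^\top K_0=u^\top,\qquad K_0v=v,\qquad\int_0^\infty t\,u^\top\phi_0(t)v\,\dd t=1,
\]
and set $\kappa:=u\cdot v$ and $\vs:=\sum_lv_lu_l^2$. The resolvent $R_0$ of $\phi_0$ is bounded, and
\begin{equation}\label{eq:renewal}
R_0(t)\longrightarrow vu^\top\qquad(t\to\infty).
\end{equation}
This is the key renewal theorem for irreducible non-lattice Markov renewal equations with directly Riemann integrable forcing \citep[Section VII.4]{asmussen}, applied to $R_0=\phi_0+\phi_0*R_0$ after conjugation by $\mathrm{Diag}[v]$.

Define
\begin{equation}\label{eq:Pi}
\Pi(\gamma):=\gamma\Big(u\cdot\lam_\infty-\frac\vs2\Big)+\min_{p\in\Rb^k}\Big\{2p\cdot B+\sum_lv_l\,q_l(\gamma u_l,\,p\cdot\eta_l)\Big\}.
\end{equation}
By \eqref{S}, the minimum is attained at
\[
p_\gamma:=-\Big(\sum_lv_l\eta_l\eta_l^\top\Big)^{\dagger}\Big(B+\gamma\sum_lv_l\rho_lu_l\eta_l\Big),
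\]
where $\dagger$ denotes the pseudo-inverse. So $\Pi$ is a polynomial of degree at most two, and $\Pi(0)<0$. The coefficient of $\gamma^2$ is $\min_p\sum_lv_lq_l(u_l,p\cdot\eta_l)\ge\sum_lv_lu_l^2(\frac12-\rho_l^2)$. Under \eqref{D}, therefore, $\Pi$ has a unique positive root $\gamma^*$, and $\Pi<0$ on $[0,\gamma^*)$.

The relevant scales are
\[
\tau(T):=\log\min\{T,|1-n|^{-1}\}+\kappa(1-n)^+T,\qquad\mu(t):=\int_0^te^{-\kappa(1-n)^+s}\,\dd s,\qquad T_n:=\frac1{\kappa(n-1)^+},
\]
with $1/0=\infty$. For finite $T\in[1,T_n]$ and $t\le T_n$ we have
\begin{equation}\label{eq:scales}
\Big|\int_1^T\frac{\dd s}{\mu(s)}-\tau(T)\Big|\le C,\qquad\Lambda(t)\le C_0(1+\mu(t)),
\end{equation}
for a constant $C_0$. The first bound follows from $1/\mu=\mu'/\mu+\kappa(1-n)^+$. For $n\le1$, the second follows from $R\le R_0$ and the boundedness of the powers of $K_0$. For $n>1$ it follows from Gronwall's lemma and the identity
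\begin{equation}\label{eq:resid}
R=nR_0+(n-1)R_0*R .
\end{equation}

\section{Heuristic derivations and key estimates}
\label{sec:deri}

\subsection{The origin of the exponent}

Under Assumption \ref{ass:C}, let $\Phi(t):=\int_t^\infty\phi_0(s)\,\dd s$ and
\[
\Xi(t):=\int_{(0,t]}u^\top\Phi(t-s)\,\dd N(s),\qquad D(t):=(\phi_0*\dd N)(t)-v\,\Xi(t-).
\]
The scalar $\Xi\ge0$ measures the excitation that past jumps have not yet released. We have the exact relations
\begin{equation}\label{eq:Xi}
\dd\Xi=u\cdot\dd N-u\cdot(\phi_0*\dd N)\,\dd t,\qquad\lam(t)=a(t)+n\big(v\,\Xi(t-)+D(t)\big).
\end{equation}

The rest of this subsection is heuristic and is not used in any proof. If $\Xi$ is large and $D$ is negligible, then $\lam\approx v\Xi$, and $\Xi$ resembles a diffusion with drift $u\cdot\lam_\infty-\kappa(1-n)\Xi$ and variance rate $\vs\Xi$. Suppose the investor holds the proportions $p/\Xi$ of wealth. For the best $p$, It\^o's formula shows that $X^2\Xi^\gamma$ grows at the rate $\Pi(\gamma)/\Xi-\gamma\kappa(1-n)$. The first term vanishes at $\gamma^*$. Since $\Xi(T)$ has order $\mu(T)$ up to time $T_n$, one expects $G(T)\approx\gamma^*\tau(T)$. A proof must deal with small values of $\Xi$, and it must control $D$ inside exponential moments.

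\subsection{Estimates for the upper bounds}

For $\lam,z\in[0,\infty)^m$ and $y>0$, let
\begin{equation}\label{eq:H}
\Hc(\lam,y,z):=\min_{p\in\Rb^k}\Big\{y\big(2p\cdot B+p^\top\Sigma(\lam)p\big)+\sum_l\lam_l(z_l-y)w_l(p)\Big\}.
\end{equation}
The first lemma is a pathwise form of the equation for the opportunity process of \cite{ck}. What matters for us is the sign of $x$: a jump never improves investment opportunities.

\begin{lemma}\label{lem:opp}
Fix $T$. The infimum in \eqref{eq:G} is attained, and $G(T)\le\theta T$. There is a predictable functional $x$ of the path of $N$, with values in $[0,\theta T]^m$, such that on every path with finitely many jumps
\begin{equation}\label{eq:path}
G(T)=\int_0^Tx(t)\cdot\dd N(t)-\int_0^T\Hc\big(\lam(t),1,e^{x(t)}\big)\,\dd t .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:opp}.
\end{proof}

We may average \eqref{eq:path} under any law for $N$. Below, $\Qb$ denotes a law under which $N$ has some intensity $\hl$ and finite means. Such a law exists whenever $\hl\ge0$ is a predictable functional bounded by $C(1+|N(t-)|)$. Under $\Qb$, the symbol $\lam$ still denotes the functional \eqref{eq:lam}. Put
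\[
f_l(x,y):=(e^x-1)(1+2\rho_ly+y^2)+y^2,\qquad\Cc_l(b,d):=\frac{d^2}2+\frac{(b+\rho_ld)^2}{1-2\rho_l^2},
\]
where $\Cc_l$ is used only under \eqref{D}.

\begin{lemma}\label{lem:tilt}
For every $b$ as in \eqref{S} and every $\Qb$,
\begin{equation}\label{eq:tilt1}
G(T)\le\sum_l\Eb^\Qb\int_0^T\sup_{x\ge0,\,y\in\Rb}\big\{\hl_lx-2b_ly-\lam_lf_l(x,y)\big\}\,\dd t .
\end{equation}
If \eqref{D} holds as well, then
\begin{equation}\label{eq:tilt2}
G(T)\le\sum_l\Eb^\Qb\int_0^T\frac{\Cc_l(b_l,\hl_l-\lam_l)}{\lam_l}\,\dd t .
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\Hc(\lam,1,e^x)=\min_p\Big\{p^\top\sigma\sigma^\top p+\sum_l\big(2b_l\,p\cdot\eta_l+\lam_lf_l(x_l,p\cdot\eta_l)\big)\Big\}\ge\sum_l\min_y\big\{2b_ly+\lam_lf_l(x_l,y)\big\}.
\]
Taking the $\Qb$-expectation of \eqref{eq:path} gives \eqref{eq:tilt1}. Direct integration shows that
\[
f_l(x,y)=x+q_l(x,y)+\int_0^xe^s\,q_l(x-s,y)\,\dd s .
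\]
Under \eqref{D}, the form $q_l(x,y)=\frac12(x+2\rho_ly)^2+(1-2\rho_l^2)y^2$ is positive definite. Hence $f_l(x,y)\ge x+q_l(x,y)$ for $x\ge0$. Completing the two squares gives
\begin{equation}\label{eq:legendre}
\max_{x,y\in\Rb}\big\{d\,x-2by-\lam_l\,q_l(x,y)\big\}=\Cc_l(b,d)/\lam_l,
\end{equation}
and \eqref{eq:tilt2} follows.
\end{proof}

We will take $\Qb$ to be, essentially, the law of a Hawkes process with another baseline. We then need negative moments of $I:=\phi*\dd N$.

\begin{lemma}\label{lem:neg}
\begin{enumerate}
\item[(i)] If the constant $\overline\nu$ is large enough and $\hl\ge\overline\nu\one+I$, then $\Eb^\Qb[1/(\overline\nu+I_l(t))]\le1/h_l(t)$ for all $l$ and $t$. The same $\overline\nu$ can be used for all kernels $c\phi$ with $c\in[1/2,2]$.
\item[(ii)] Let Assumption \ref{ass:C} hold with $n\le1$. Fix $\nu\in\Rb^m$, possibly with negative entries, such that $u\cdot\nu>\vs/2$. If $\hl\ge\nu+I$, then, as $(n,t)\to(1,\infty)$,
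\[
\limsup\ \mu(t)\,\Eb^\Qb\Big[\frac1{\underline a+I_l(t)}\Big]\le\frac1{v_l(u\cdot\nu-\vs/2)},\qquad\mu(t)\,\Eb^\Qb\big[e^{-I_l(t)}\big]\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:neg}.
\end{proof}

\subsection{Estimates for the lower bounds}

Lower bounds on $G$ come from strategies $\pi(t)=p(t)X(t-)$, where $p$ is bounded and predictable for the filtration of $N$. Integrating out $W$ and the jump sizes gives
\begin{equation}\label{eq:V}
V(t):=\Eb[X(t)^2\mid N]=\exp\Big(\int_0^t\Big(2p\cdot B+p^\top\sigma\sigma^\top p-2\sum_l\lam_l\rho_l\,p\cdot\eta_l\Big)\dd s+\sum_l\int_0^t\log w_l(p)\,\dd N_l\Big).
\end{equation}
If $V(t)$ is bounded in $L^{1+\delta}$ on $[0,T]$ for some $\delta>0$, then H\"older's inequality and the moments of $\lam$ show that $\pi$ is admissible. In that case $G(T)\ge-\log\Eb[V(T)]$.

\begin{lemma}\label{lem:exp}
Let $\bL\ge\Lambda$ be nondecreasing on $[0,T]$ and let $0<\delta\le1/20$. If $H$ is deterministic and Borel with $|H_l|\le\delta/\bL$ for all $l$, then
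\[
\log\Eb\exp\Big(\int_0^TH\cdot\dd\wn+\delta^2\int_0^T\frac{|\lam|}{\bL^2}\,\dd t\Big)\le5m\overline a\,\delta^2\int_0^T\frac{\dd t}{\bL}.
\]
\end{lemma}

\begin{lemma}\label{lem:replace}
Let Assumption \ref{ass:C} hold. There is a constant $C_1$ with the following property. For every $c>0$ there are $t_0\ge1$ and a neighborhood of one such that, for $n$ in this neighborhood and finite $T\in[t_0,T_n]$,
\[
\log\Eb\exp\Big(c\int_{t_0}^T\frac{|D(t)|}{\mu(t)^2}\,\dd t\Big)\le C_1\big(1+\tau(T)\big).
\]
\end{lemma}

\begin{proof}[Proofs of Lemmas \ref{lem:exp} and \ref{lem:replace}]
See Appendix \ref{app:exp}.
\end{proof}

It is essential that $C_1$ does not depend on $c$.

\section{The efficient frontier over long horizons}
\label{sec:main}

\subsection{The growth law}

\begin{theorem}\label{thm:law}
Let Assumptions \ref{ass:N} and \ref{ass:S} hold. There is a constant $C$ such that, for all $T>0$:
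\begin{enumerate}
\item[(i)] $G(T)\ge G_P(T)/C$;
\item[(ii)] $G(T)\le C\,G_P(T)$, provided that \eqref{D} holds.
\end{enumerate}
Moreover, $G_P(T)\asymp\int_0^T\dd t/\Lambda(t)$ if \eqref{S} holds, and $G_P(T)\asymp T$ otherwise.
\end{theorem}

\begin{proof}
\textbf{Step 1:} The benchmark.

Recall that $B^\top\Sigma^{-1}B=\max_p\{2p\cdot B-p^\top\Sigma p\}$. If \eqref{S} fails, some $p$ is orthogonal to every $\eta_l$ and has $p\cdot B\ne0$. Then $G_P(T)\ge T(p\cdot B)^2/p^\top\sigma\sigma^\top p$. The best constant multiple of $p$ in \eqref{eq:V} gives the same lower bound for $G(T)$. Both quantities are at most $\theta T$, which settles this case.

Assume \eqref{S} from now on. The same formula gives
\[
\frac1{C(1+|\lam|)}\le B^\top\Sigma(\lam)^{-1}B\le\sum_l\frac{b_l^2}{\lam_l}.
\]
By Lemma \ref{lem:res}, $G_P(T)\asymp\int_0^T\dd t/\Lambda$.

\medskip\noindent
\textbf{Step 2:} The lower bound.

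Take $p(t)=-\eps B/\Lambda(t)$ with $\eps>0$ small, and put $H_l:=\log w_l(p)$. Since $H_l-2\rho_l\,p\cdot\eta_l\le(p\cdot\eta_l)^2$, formula \eqref{eq:V} gives
\[
\log V(T)\le(-2\eps B\cdot B+C\eps^2)\int_0^T\frac{\dd t}\Lambda+\int_0^TH\cdot\dd\wn+C\eps^2\int_0^T\frac{|\lam|}{\Lambda^2}\,\dd t,\qquad|H_l|\le\frac{C\eps}\Lambda .
\]
Apply Lemma \ref{lem:exp} with $\bL=\Lambda$ and $\delta$ a sufficiently large fixed multiple of $\eps$. Applied to $V^2$, it shows that the strategy is admissible. Applied to $V$, it gives $G(T)\ge(2\eps B\cdot B-C\eps^2)\int_0^T\dd t/\Lambda$. A small $\eps$ proves (i).

\medskip\noindent
\textbf{Step 3:} The upper bound.

Take $\hl=\overline\nu\one+I$, with $\overline\nu$ from Lemma \ref{lem:neg}(i). Then $\hl-\lam$ is bounded and $\hl_l\le C\lam_l$. By \eqref{eq:tilt2},
\[
G(T)\le C\sum_l\int_0^T\Eb^\Qb\Big[\frac1{\overline\nu+I_l(t)}\Big]\dd t\le C\int_0^T\frac{\dd t}{\Lambda(t)}. \qedhere
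\]
\end{proof}

\begin{corollary}\label{cor:regimes}
Assume \eqref{D} and \eqref{S}. For $T\ge2$,
\[
G(T)\asymp\begin{cases}
T,&n<1,\\
T^{1-\iota},&n=m=1\text{ and }\int_t^\infty\phi(s)\,\dd s\sim ct^{-\iota}\text{ with }c>0,\ 0<\iota<1,\\
\log T,&n=1\text{ and }\int_0^\infty t|\phi(t)|\,\dd t<\infty,\\
1,&n>1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
The first and last cases follow from Lemma \ref{lem:res}, and the third from \eqref{eq:renewal}. In the second, $\Lambda(t)\sim t^\iota/(c\,\Gamma(1-\iota)\Gamma(1+\iota))$ by \citet[Proposition 2.6]{hx}, where $\Gamma$ is the Gamma function.
\end{proof}

\subsection{The critical exponent}

\begin{theorem}\label{thm:crit}
Let Assumptions \ref{ass:N}--\ref{ass:C} and \eqref{D} hold, and let $\gamma^*$ be the positive root of the quadratic \eqref{eq:Pi}. Then
\[
\lim_{(n,T)\to(1,\infty)}\ \frac{G(T)}{\log\min\{T,|1-n|^{-1}\}+\kappa(1-n)^+T}=\gamma^* .
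\]
In particular:
\begin{enumerate}
\item[(a)] as $n\uparrow1$, both $\liminf_{T\to\infty}G(T)/T$ and $\limsup_{T\to\infty}G(T)/T$ equal $(\gamma^*+o(1))\kappa(1-n)$;
\item[(b)] at $n=1$, $\SR(T)^2=T^{\gamma^*+o(1)}$ as $T\to\infty$;
\item[(c)] as $n\downarrow1$, $\sup_T\SR(T)^2=(n-1)^{-\gamma^*+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 and 2 give the upper bound. Steps 3--5 do not use \eqref{D}, and show that
\begin{equation}\label{eq:lower}
\liminf_{(n,T)\to(1,\infty)}G(T)/\tau(T)\ge\gamma\quad\text{whenever }\gamma>0\text{ and }\Pi<0\text{ on }[0,\gamma].
\end{equation}
Letting $\gamma\uparrow\gamma^*$ then completes the proof.

\medskip\noindent
\textbf{Step 1:} Choose the new baseline.

Put $x_l=\gamma^*u_l$, $y_l=p_{\gamma^*}\cdot\eta_l$, and
\[
b_l:=-v_l(\rho_lx_l+y_l),\qquad d_l:=v_l(x_l+2\rho_ly_l),\qquad\nu:=\lam_\infty+d .
\]
The first-order condition in \eqref{eq:Pi} says that $B=\sum_lb_l\eta_l$. By construction, $(x_l,y_l)$ is the maximizer in \eqref{eq:legendre} for $(b_l,d_l)$, with $v_l$ in place of $\lam_l$. Summing over $l$ and using $\Pi(\gamma^*)=0$, we get
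\begin{equation}\label{eq:dual}
\sum_l\frac{\Cc_l(b_l,d_l)}{v_l}=\gamma^*u\cdot d-2p_{\gamma^*}\cdot B-\sum_lv_lq_l(x_l,y_l)=\gamma^*\Big(u\cdot\nu-\frac\vs2\Big).
\end{equation}
The left side is positive because $b\ne0$. Hence $u\cdot\nu>\vs/2$.

\medskip\noindent
\textbf{Step 2:} Prove the upper bound.

Let $\hl=(\nu+I)^+$ up to time $T_n$ and $\hl=\overline\nu\one+I$ afterwards, where $\overline\nu\ge|\nu|$ is as in Lemma \ref{lem:neg}(i). Then $\hl-\lam$ is bounded uniformly in $n$. Let $j(t)$ be the $\Qb$-expectation of the integrand in \eqref{eq:tilt2}, summed over $l$. It is bounded too.

At all times, both $\hl-\nu$ and $I$ dominate $\min\{n,1\}\phi_0*\dd N$. Also, $\mu$ is the same for all $n\ge1$. So the conclusions of Lemma \ref{lem:neg}(ii) hold on both sides of $n=1$.

For $t\le T_n$ we have $\hl_l-\lam_l=d_l+\lam_{\infty,l}-a_l(t)$, except on the event $\{I_l(t)<|\nu|\}$, whose probability is $o(1/\mu(t))$. By Lemma \ref{lem:neg}(ii) and \eqref{eq:dual},
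\[
j(t)\le\frac{\gamma^*+o(1)}{\mu(t)}\qquad\text{as }(n,t)\to(1,\infty)\text{ with }t\le T_n .
\]

Now let $n>1$ be close to one. On $[T_n,2T_n]$, the same lemma gives $j(t)\le C/t$. For $t>2T_n$, apply Lemma \ref{lem:neg}(i) to the jumps after $T_n$ to get $j(t)\le C/\Lambda(t-T_n)$. By \eqref{eq:resid}, $R\ge(n-1)R_0*R_0$. So \eqref{eq:renewal} gives $\Lambda(t)\ge(n-1)t^2/C$ for $t\ge T_n$. Therefore $\int_{T_n}^\infty j\,\dd t\le C$. Together with \eqref{eq:scales}, these bounds give $\limsup G(T)/\tau(T)\le\gamma^*$.

\medskip\noindent
\textbf{Step 3:} Construct a feedback strategy.

Fix $\gamma$ as in \eqref{eq:lower} and $c>0$ with $\Pi\le-3c$ on $[0,\gamma]$. Choose a smooth convex function $\Upsilon$ and a number $z_1$ such that
\[
\Upsilon=0\text{ on }(-\infty,1],\qquad\Upsilon'=\gamma\text{ on }[z_1,\infty),\qquad\vs\Upsilon''\le2c .
\]
Set $\eps:=ce^{-z_1}/\gamma$ and $U(t,x):=\Upsilon\big(\log(x/(\eps\mu(t)))\big)$, with $U(t,0)=0$. Let
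\[
\bX:=\max\{\Xi(t-),\eps\mu(t)\},
\]
and let $\chi\in[0,\gamma]$ and $\chi'$ be the values of $\Upsilon'$ and $\Upsilon''$ at $\log(\bX/(\eps\mu(t)))$. For a large $t_0$, to be fixed in Step 5, define
\[
p(t):=\one_{\{t>t_0\}}\,p_\chi/\bX,\qquad M(t):=V(t)e^{U(t,\Xi(t))}\ge V(t).
\]
We consider $t_0<t\le T_n$, with $n$ so close to one that $\mu(t_0)\ge t_0/2$. Thus $\bX\ge\eps t_0/2$ is large. The constants $C$ below may depend on $\gamma$, $c$ and $\Upsilon$, but not on $t_0$ or $n$.

\medskip\noindent
\textbf{Step 4:} Bound the drift of $M$.

At $x=\Xi(t-)$ we have
\[
\partial_tU=-\chi\mu'/\mu,\qquad\partial_xU=\chi/\bX,\qquad\partial_x^2U=(\chi'-\chi)/\bX^2,
\]
and $|\partial_x^iU|\le C/\bX^i$ for $i=1,2,3$ and all larger $x$. Write $y_l=p_\chi\cdot\eta_l$. A jump of $N_l$ raises $\Xi$ by $u_l$. By Taylor's formula, it multiplies $M$ by
\[
E_l=1+\frac{2\rho_ly_l+\chi u_l}{\bX}+\frac{Q_l}{\bX^2}+O\big(\bX^{-3}\big),\qquad Q_l:=q_l(\chi u_l,y_l)+\tfrac12(\chi'-\chi)u_l^2 .
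\]
By \eqref{eq:Xi}, $u\cdot\lam-u\cdot(\phi_0*\dd N)=u\cdot a+(n-1)(\kappa\Xi+u\cdot D)$. Also $\chi\Xi=\chi\bX$. Using \eqref{eq:V}, we find that the drift of $M$ is $\mathfrak d\,M$, where
\[
\mathfrak d=\frac{2p_\chi\cdot B+\chi\,u\cdot a}{\bX}+\frac{\sum_l\lam_lQ_l}{\bX^2}-\chi\omega+\frac{(n-1)\chi\,u\cdot D}{\bX}+O\Big(\frac1{\bX^2}+\frac{|\lam|}{\bX^3}\Big),\qquad\omega:=\frac{\mu'}\mu+\kappa(1-n).
\]
Here $\omega=1/\mu$ if $n\le1$, and $\omega=1/t-1/T_n$ if $n>1$. In both cases $0\le\omega\le1/\mu$ and $|n-1|\le C/\mu$.

Substitute $\lam=v\Xi+O(1+|n-1|\Xi+|D|)$. The main part of the second term is then $(\Xi/\bX)\sum_lv_lQ_l/\bX$. If $\Xi<\bX$, then $\chi=\chi'=0$ and $Q_l\ge0$, so replacing $\Xi/\bX$ by one can only increase it. Consequently
\[
\mathfrak d\le\frac{\Pi(\chi)+\vs\chi'/2+C\big(|a(t)-\lam_\infty|+|n-1|+1/t_0\big)}{\bX}-\chi\omega+\frac{C|D|}{\mu^2}.
\]
For $t_0$ large and $n$ near one, the first numerator is at most $-c$. If $\chi<\gamma$, then $\bX\le\eps e^{z_1}\mu=c\mu/\gamma$, and so $c/\bX\ge\gamma\omega$. In every case,
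\begin{equation}\label{eq:drift}
\mathfrak d\le-\gamma\omega+C|D|/\mu^2 .
\end{equation}

\medskip\noindent
\textbf{Step 5:} Remove the error term.

Fix $\delta\in(0,1/2)$ and let $\mathfrak p=1+2\delta$. The relative drift of $M^{\mathfrak p}$ is
\[
\mathfrak p\,\mathfrak d+\sum_l\lam_l\big(E_l^{\mathfrak p}-1-\mathfrak p(E_l-1)\big)\le\mathfrak p\,\mathfrak d+\frac{C\delta|\lam|}{\bX^2}\le-\mathfrak p\gamma\omega+\frac{C\delta}\mu+\frac{C|D|}{\mu^2},
\]
where $C$ does not depend on $\delta$. With this $C$, put $\Dc:=C\int_{t_0}^T|D|\mu^{-2}\,\dd t$. Nonnegative local supermartingales are supermartingales, and $M(t_0)\le(1+\Xi(t_0))^\gamma$ has moments bounded uniformly in $n$. Using \eqref{eq:scales}, we obtain for $t_0\le T\le T_n$
\[
\Eb\big[M(T)^{\mathfrak p}e^{-\Dc}\big]\le C_{t_0}\exp\big((-\mathfrak p\gamma+C\delta)\tau(T)\big),
\]
where $C_{t_0}$ does not depend on $n$ or $T$.

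By Lemma \ref{lem:replace}, we can now fix $t_0$ and the neighborhood of one so that $\Eb[e^{(1+\delta)\Dc/\delta}]\le e^{C_1(1+\tau(T))}$. H\"older's inequality gives
\[
\Eb\big[M(T)^{1+\delta}\big]\le\Eb\big[M(T)^{\mathfrak p}e^{-\Dc}\big]^{(1+\delta)/\mathfrak p}\ \Eb\big[e^{(1+\delta)\Dc/\delta}\big]^{\delta/\mathfrak p}.
\]
Hence $\|V(T)\|_{L^{1+\delta}}\le C_{t_0}e^{(-\gamma+C\delta)\tau(T)}$ for every such $T$. The strategy is therefore admissible, and
\[
G(T)\ge(\gamma-C\delta)\tau(T)-\log C_{t_0}.
\]
For $T>T_n$, use $G(T)\ge G(T_n)$ and $\tau(T)\le\tau(T_n)+C$. Since $\delta$ is arbitrary, \eqref{eq:lower} follows.
\end{proof}

\subsection{A second threshold}

Without dispersion, price jumps are strongly correlated with jumps of the intensity, so the assets can hedge contagion itself. This moves the transition. For $\rho\in[-1,1]$ define
\[
F_\rho(x):=(1-\rho^2)(e^x-1)+\rho^2(1-e^{-x}),\qquad n_*(\rho):=\sup_{x>0}\frac x{F_\rho(x)}.
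\]
Since $F_\rho(x)=\sinh x+(1-2\rho^2)(\cosh x-1)$, we have $n_*=1$ for $\rho^2\le1/2$. For $1/2<\rho^2<1$, the supremum is attained and lies in $(1,\infty)$. For $\rho^2=1$ it is infinite.

\begin{theorem}\label{thm:second}
Let Assumptions \ref{ass:N} and \ref{ass:S} hold.
\begin{enumerate}
\item[(i)] If \eqref{S} holds and $n>\max_ln_*(\rho_l)$, then $\sup_T\SR(T)<\infty$.
\item[(ii)] Let $m=k=1$ and $J_1\ne0$, and write $\rho=\rho_1$ and $b=B/\eta_1$. Then $\sup_T\SR(T)<\infty$ for every $B\ne0$ if and only if $n>n_*(\rho)$. If $\rho^2>1/2$, $n\le n_*(\rho)$ and $\rho b$ is sufficiently large, then $G(T)\ge T$ for all $T$.
\item[(iii)] In the setting of (ii), let $\phi(t)=\alpha e^{-\alpha t}$ and $a\equiv\lam_\infty$. If $\rho^2\ge1/2$ and $\lam_\infty+2|b|\le\alpha/2$, then $G(T)/G_P(T)\to\infty$. Thus Theorem \ref{thm:law}(ii) fails for every value of $\rho$ excluded by \eqref{D}.
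\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} Proof of (i).

Let $\overline n=\max_ln_*(\rho_l)$, which is finite, and choose $\zeta\in(1/n,1/\overline n)$. Take $\hl=\overline\nu\one+\zeta I$, with $\overline\nu$ from Lemma \ref{lem:neg}(i) for the kernel $\zeta\phi$. A direct computation gives
\begin{equation}\label{eq:F}
\min_y\big\{2b_ly+\lam_lf_l(x,y)\big\}=\lam_lF_{\rho_l}(x)-2b_l\rho_l(1-e^{-x})-b_l^2e^{-x}/\lam_l .
\end{equation}
So the $l$th integrand in \eqref{eq:tilt1} is at most
\[
\frac{b_l^2}{\lam_l}+\sup_{x\ge0}\big\{(\overline\nu+2|b_l|+\zeta\lam_l)x-\lam_lF_{\rho_l}(x)\big\}.
\]
Since $F_{\rho_l}(x)\ge x/\overline n$, the supremum vanishes when $\lam_l\ge(\overline\nu+2|b_l|)/(1/\overline n-\zeta)$. For the remaining values $\lam_l\ge\underline a$ it is bounded, because $\rho_l^2<1$ and $F_{\rho_l}$ grows exponentially. The integrand is therefore at most $C/\lam_l\le C/(\overline\nu+\zeta I_l)$. The kernel $\zeta\phi$ has branching ratio $\zeta n>1$. By Lemmas \ref{lem:neg}(i) and \ref{lem:res}, the expected integrand decays exponentially.

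\medskip\noindent
\textbf{Step 2:} Proof of (ii).

Sufficiency is (i). If $\rho^2\le1/2$ and $n\le1$, then $\Lambda(t)\le C(1+t)$, and $G$ is unbounded by Theorem \ref{thm:law}(i).

Let $\rho^2>1/2$ and $n\le n_*(\rho)$. There is $x>0$ with $F_\rho(x)\le x/n$. Put $y=-\rho(1-e^{-x})$, so that $f_1(x,y)=F_\rho(x)$, and hold the constant proportion $p=y/\eta_1$. The process
\[
\Xi_1(t):=N(t)-\frac1n\int_0^t(\lam-a)\,\dd s
\]
is nonnegative, because $\int_0^\infty\phi\,\dd t=n$. The relative drift of $X^2e^{x\Xi_1}$ is
\[
2by+p^2\sigma\sigma^\top+\frac{xa}n+\lam\Big(F_\rho(x)-\frac xn\Big)\le-2\rho b(1-e^{-x})+p^2\sigma\sigma^\top+\frac{x\overline a}n .
\]
Neither $x$ nor $p$ depends on $B$, so this is at most $-1$ when $\rho b$ is large. Then $X(t)^2e^{x\Xi_1(t)+t}$ is a supermartingale. The strategy is admissible by the criterion \eqref{eq:adm} in Appendix \ref{app:opp}, and $\Eb[X(T)^2]\le e^{-T}$.

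\medskip\noindent
\textbf{Step 3:} Proof of (iii).

Here $n=1$, and we may take $u=1$ and $v=\kappa=\vs=\alpha$. Then
\begin{equation}\label{eq:Pi1}
\Pi(\gamma)=\alpha\Big(\frac12-\rho^2\Big)\gamma^2+\Big(\lam_\infty-\frac\alpha2-2\rho b\Big)\gamma-\frac{b^2}\alpha .
\end{equation}
Under the stated conditions, $\Pi<0$ on $[0,\infty)$. By \eqref{eq:lower}, $G(T)/\log T\to\infty$, whereas $G_P(T)\asymp\log T$ for $T\ge2$.
\end{proof}

\section{Numerical example and comparison with the Poisson model}
\label{sec:exm}

Consider one asset with $\phi(t)=\beta e^{-\alpha t}$, $a\equiv\lam_\infty$ and $\rho^2<1/2$. Then $n=\beta/\alpha$, and $\gamma^*$ is the positive root of \eqref{eq:Pi1}. By Theorem \ref{thm:crit}, the long-run growth rate of $G$ is asymptotic to $\gamma^*(\alpha-\beta)$ as $\beta\uparrow\alpha$, and $G(T)\sim\gamma^*\log T$ at $\beta=\alpha$.

The mean intensity tends to $\alpha\lam_\infty/(\alpha-\beta)$ for $\beta<\alpha$, and it is asymptotic to $\alpha\lam_\infty t$ for $\beta=\alpha$. So the same two statements hold for $G_P$, with $\gamma^*$ replaced by
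\[
\gamma_P:=\frac{b^2}{\alpha\lam_\infty}.
\]

We take the parameters of \citet[Table 1]{sz}, namely $B=0.07$, $J_1=1$, $\Eb[Z]=-0.02$, $\Eb[Z^2]=0.06$, $\alpha=5$ and $\lam_\infty=0.48$, except that we let $\beta$ approach $\alpha$. Then $\rho^2=1/150$ and
\[
\gamma^*\approx0.808,\qquad\gamma_P\approx0.034 .
\]
Near criticality, the Poisson model with the correct mean intensity understates $G$ by a factor of about $24$.

The gap persists for arbitrarily small premia. As $b\to0$, we have $\gamma_P\to0$ but
\[
\gamma^*\longrightarrow\frac{(1-2\lam_\infty/\alpha)^+}{1-2\rho^2}.
\]
An interpretation is that, for $2\lam_\infty<\alpha$, the market keeps returning to calm periods in which the premium can be earned at low risk. The mean intensity does not reveal these periods. The comparison can also go the other way. For $\rho=0$ we have $\Pi(\gamma_P)=\alpha\gamma_P(\gamma_P-1)/2$, so $\gamma^*>\gamma_P$ if and only if $\gamma_P<1$.

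Finally, jump sizes that are uniform on an interval $[0,z]$ have $\rho^2=3/4$. Their threshold in Theorem \ref{thm:second} is $n_*\approx1.11$.

\section{Conclusion}
\label{sec:con}

For dispersed jump sizes, the mean intensity determines the order of growth of $\log(1+\SR(T)^2)$, but not its leading constant. Under Assumption \ref{ass:C}, that constant is the same explicit exponent throughout the critical window. When the absolute mean jump exceeds its standard deviation, hedging can sustain exponential growth beyond the critical branching ratio.

We have not determined the leading constant away from the critical window, or for kernels with an infinite first moment. The threshold in Theorem \ref{thm:second} is proved to be necessary only for one asset and one source of jumps. Reducible networks are also left open.

\appendix

\section{Proof of Lemma \ref{lem:opp}}
\label{app:opp}

We solve one ordinary differential equation between consecutive jumps, in the spirit of \cite{cfj}.

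\medskip\noindent
\textbf{Step 1:} Properties of $\Hc$.

The quadratic part in \eqref{eq:H} has the positive definite matrix $y\sigma\sigma^\top+\sum_l\lam_lz_l\eta_l\eta_l^\top$. So $\Hc$ is locally Lipschitz on its domain. It is nondecreasing in $z$ because $w_l\ge0$, and the choice $p=0$ shows that $\Hc(\lam,1,\one)\le0$. When $z\ge y\one$, it is nondecreasing in $\lam$ and at least $-\theta y$.

\medskip\noindent
\textbf{Step 2:} Construction.

For a bounded Borel function $f:[0,T]\to[0,\infty)^m$, put $f^{t,l}(s):=f(s)+\phi_{\cdot l}(s-t)\one_{\{s>t\}}$. Let $Y_0\equiv1$, and define $Y_{j+1}(\cdot,f)$ by the scalar equation
\begin{equation}\label{eq:ode}
-\partial_tY_{j+1}(t,f)=\Hc\Big(f(t),\,Y_{j+1}(t,f),\,\big(Y_j(t,f^{t,l})\big)_l\Big),\qquad Y_{j+1}(T,f)=1 .
\end{equation}
We claim that $e^{-\theta(T-t)}\le Y_{j+1}\le Y_j\le1$ and that each $Y_j$ is nondecreasing in $f$. We argue by induction. Solutions depend measurably on parameters, so the coefficients are Borel at each stage.

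The function $Y_j$ is a supersolution of \eqref{eq:ode}. For $j=0$ this is $\Hc(\lam,1,\one)\le0$, and for $j\ge1$ it is monotonicity in $z$. Hence, as long as the positive solution exists,
\[
Y_{j+1}(t,f)\le Y_j(t,f)\le Y_j(t,f^{t,l}).
\]
So $z\ge y\one$ along the solution. This gives the lower bound, and with it existence on $[0,T]$. It also shows that $Y_{j+1}(\cdot,f)$ is a subsolution of the equation for any $\tilde f\ge f$, by monotonicity in $\lam$ and $z$. The claim follows.

By dominated convergence, $Y:=\lim_jY_j$ solves \eqref{eq:ode} with $Y$ on both sides. It is nondecreasing in $f$ and takes values in $[e^{-\theta T},1]$.

Given a path of $N$, let the curve $f_t$ start at $f_0=a$ and change from $f$ to $f^{t,l}$ when $N_l$ jumps at time $t$. Then $\lam(t)=f_{t-}(t)$. Set
\[
L(t):=Y(t,f_t),\qquad x_l(t):=\log\frac{Y(t,(f_{t-})^{t,l})}{Y(t,f_{t-})}\in[0,\theta T].
\]
Since $\Hc$ is homogeneous of degree one in $(y,z)$, we have $\dd\log L=x\cdot\dd N-\Hc(\lam,1,e^x)\,\dd t$ and $L(T)=1$. It remains to show that $L(0)=e^{-G(T)}$ and that the infimum is attained.

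\medskip\noindent
\textbf{Step 3:} Verification.

We first record a criterion:
\begin{equation}\label{eq:adm}
\text{a locally bounded $\pi$ is admissible if $\Eb[X(\mathfrak t)^2]$ is bounded over stopping times $\mathfrak t\le T$.}
\end{equation}
Indeed, the drift of $X^2$ is $2X\pi\cdot B+\pi^\top\Sigma\pi\ge\frac12\pi^\top\Sigma\pi-2\theta X^2$. Localization and monotone convergence give \eqref{eq:adm}.

By It\^o's formula, the drift of $LX^2$ equals $X(t-)^2$ times the excess of the braces in \eqref{eq:H} over their minimum, evaluated at $p=\pi/X(t-)$, $y=L(t-)$ and $z=L(t-)e^{x}$. By continuity it is also nonnegative when $X(t-)=0$. For admissible $\pi$, the local submartingale $LX^2$ is dominated by an integrable variable, so $\Eb[X(T)^2]\ge L(0)$.

Now let $p^*$ be the minimizer in \eqref{eq:H} along the path. It is predictable and satisfies $|p^*|\le C_T(1+|\lam|)$. For $\pi^*=p^*X(t-)$, the process $LX^2$ is a nonnegative local martingale. Thus $\Eb[X(T)^2]\le L(0)$, and $\Eb[X(\mathfrak t)^2]\le e^{\theta T}$ for all stopping times $\mathfrak t\le T$. By \eqref{eq:adm}, $\pi^*$ is admissible. \qed

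\section{Proof of Lemma \ref{lem:neg}}
\label{app:neg}

Fix $l$. For $\vt>0$, let the row vectors $y=y_\vt$ and $\psi=\psi_\vt$ solve
\begin{equation}\label{eq:y}
y=\vt\phi_{l\cdot}+\psi*\phi,\qquad\psi_j=1-e^{-y_j}.
\end{equation}
This is the usual equation for the Laplace functional of a Hawkes process; see \citet[Theorem 2.4]{hx}. Iteration from zero gives a solution that is nondecreasing in $\vt$ and satisfies $0\le\psi\le y\le\vt R_{l\cdot}$. Write $\Psi(t):=\int_0^t\psi\,\dd s$.

For fixed $t$, the process $\exp\big(-\int_0^\cdot y(t-s)\,\dd N(s)+\int_0^\cdot\psi(t-s)\hl(s)\,\dd s\big)$ is a nonnegative local martingale under $\Qb$. By \eqref{eq:y}, almost surely
\[
\int_0^ty(t-s)\,\dd N(s)=\vt I_l(t)+\int_0^t\psi(t-s)I(s)\,\dd s .
\]
Hence, for every $\nu\in\Rb^m$ and in any filtration,
\begin{equation}\label{eq:laplace}
\hl\ge\nu+I\quad\Longrightarrow\quad\Eb^\Qb\big[e^{-\vt I_l(t)}\big]\le e^{-\Psi(t)\nu}.
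\end{equation}

\begin{proof}[Proof of (i)]
Fix $t$ and put $\ell(\vt):=\vt+|\Psi(t)|$. Consider chains $0=s_0<s_1<\dots<s_j\le t$ of any length $j\ge0$, with labels $l_0=l,l_1,\dots,l_j$. Give a chain the weight $\prod_{i=1}^j\phi_{l_{i-1}l_i}(s_i-s_{i-1})\,\dd s_i$. The total weight is $h_l(t)$. Let $\mathbf E$ denote expectation under the normalized weights.

Iterating the inequality $\psi_j\ge y_je^{-y_j}$ in \eqref{eq:y}, and then using Jensen's inequality, we get
\begin{equation}\label{eq:chain}
\ell(\vt)\ge\vt h_l(t)\,\mathbf E\exp\Big(-\sum_{i\ge1}y_{l_i}(s_i)\Big)\ge\vt h_l(t)\exp\Big(-\mathbf E\sum_{i\ge1}y_{l_i}(s_i)\Big).
\end{equation}
Because $h=\one+\phi*h$, the normalized chain is a killed Markov chain. Its transition density from $(s',i)$ to $(s,j)$ is
\[
\phi_{ij}(s-s')\,\frac{h_j(t-s)}{h_i(t-s')}\le C_h\,\phi_{ij}(s-s').
\]
The mean density of all its later points is given by the same formula with $R$ in place of $\phi$. Conditioning on the first point in a unit interval, we see that the interval contains at most $1+C_h\Lambda(1)$ points on average. Conditioning on the previous point, we then see that the mean density of points at any positive time is at most
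\[
C_2:=C_h\|\phi\|_*\big(1+C_h\Lambda(1)\big).
\]
Therefore $\mathbf E\sum_{i\ge1}y_{l_i}(s_i)\le C_2\int_0^t|y|\,\dd s\le C_2|K|\,\ell(\vt)$.

With $C_3:=1+C_2|K|$, inequality \eqref{eq:chain} now gives
\[
e^{C_3\ell(\vt)}\ge(1+\ell(\vt))\,e^{C_2|K|\ell(\vt)}\ge1+\vt h_l(t).
\]
For $\overline\nu\ge2C_3$, it follows from \eqref{eq:laplace} that
\[
\Eb^\Qb\Big[\frac1{\overline\nu+I_l(t)}\Big]\le\int_0^\infty e^{-\overline\nu\ell(\vt)}\,\dd\vt\le\int_0^\infty\frac{\dd\vt}{(1+\vt h_l(t))^2}=\frac1{h_l(t)}.
\]
The constant $C_3$ is bounded over the kernels $c\phi$, $c\in[1/2,2]$.
\end{proof}

\begin{proof}[Proof of (ii)]
\textbf{Step 1:} Reduce to a scalar quantity.

Integrating \eqref{eq:y} and using $n\le1$ gives $\Psi(\mathrm{Id}-K_0)\le\vt(K_0)_{l\cdot}$. The row vector on the left is orthogonal to $v>0$, so its norm is at most $C\vt$. The left null space of $\mathrm{Id}-K_0$ is spanned by $u^\top$. Hence $\Psi=(\Psi v/\kappa)u^\top+O(\vt)$, uniformly in $t$ and $n$. By \eqref{eq:laplace},
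\begin{equation}\label{eq:scalar}
\Eb^\Qb\big[e^{-\vt I_l(t)}\big]\le\exp\big(-(u\cdot\nu)\,\Psi(t)v/\kappa+C\vt\big).
\end{equation}

\medskip\noindent
\textbf{Step 2:} Find the scaling limit.

Suppose that $t\to\infty$, $\vt t\to A\in(0,\infty)$ and $\kappa(1-n)t\to z\in[0,\infty)$. Equation \eqref{eq:y} can be rewritten as
\[
y/n=\vt(R_0)_{l\cdot}-(y/n-\psi)*R_0 .
\]
The functions $\widetilde y(s):=t\,y(ts)$ are uniformly bounded on $[0,1]$, and uniformly in $s$
\[
t^2(y_j/n-\psi_j)(ts)=(z/\kappa)\widetilde y_j(s)+\tfrac12\widetilde y_j(s)^2+o(1).
\]
The rescaled kernel $R_0(t\,\cdot)$ is bounded and tends to $vu^\top$ on $(0,1]$. The limiting integral equation is solved by $\zeta(s)u^\top$, where
\[
\zeta'=-z\zeta-\tfrac\vs2\zeta^2,\qquad\zeta(0)=Av_l .
\]
Subtract the two equations. The norm of $\widetilde y(s)-\zeta(s)u^\top$ is at most $C$ times its integral over $[0,s]$, plus a bounded error that tends to zero for each $s>0$. By Gronwall's lemma, $\widetilde y(s)$ and $t\psi(ts)$ converge boundedly to $\zeta(s)u^\top$ on $(0,1]$. With $e_z:=\int_0^1e^{-zs}\,\dd s$, solving for $\zeta$ gives
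\begin{equation}\label{eq:limits}
\frac{t\,\psi(t)v}\kappa\to\frac{Av_le^{-z}}{1+\vs Av_le_z/2},\qquad\frac{\Psi(t)v}\kappa\to\frac2\vs\log\Big(1+\frac{\vs Av_le_z}2\Big).
\end{equation}

Note that $\mu(t)/t\to e_z$. We deduce that, for each $A>0$,
\begin{equation}\label{eq:gamma}
\limsup_{(n,t)\to(1,\infty)}\Eb^\Qb\big[e^{-AI_l(t)/\mu(t)}\big]\le(1+\vs v_lA/2)^{-2u\cdot\nu/\vs}.
\end{equation}
Along subsequences on which $\kappa(1-n)t$ has a finite limit, this follows from \eqref{eq:scalar} and \eqref{eq:limits}. If the limit is infinite, use $\Psi(t)\ge\Psi(z/(\kappa(1-n)))$ for fixed $z$, and then let $z\to\infty$.

\medskip\noindent
\textbf{Step 3:} Obtain an integrable bound.

Fix $\mathfrak q\in(1,2u\cdot\nu/\vs)$. The first limit in \eqref{eq:limits} tends to $2/\vs$ as $A\to\infty$ and $z\to0$. Choose $A_0$ and $z_0\in(0,1]$ so that it exceeds $\mathfrak q/(u\cdot\nu)$ for $A=A_0$ and all $z\in[0,z_0]$. By a subsequence argument, there is $t_1$ such that
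\[
(u\cdot\nu)\,\psi_{A_0/s}(s)v/\kappa\ge\mathfrak q/s\qquad\text{whenever }s\ge t_1\text{ and }\kappa(1-n)s\le z_0 .
\]
Since $\psi_\vt$ is nondecreasing in $\vt$, the same bound holds for $\psi_\vt(s)$ when $\max\{t_1,A_0/\vt\}\le s\le z_0\mu(t)$. Integrating over these $s$ and using \eqref{eq:scalar}, we obtain
\[
\Eb^\Qb\big[e^{-\vt I_l(t)}\big]\le C\big(1+\vt\mu(t)\big)^{-\mathfrak q},\qquad0<\vt\le1 .
\]
Since $\mu(t)\to\infty$, the case $\vt=1$ gives the second assertion of (ii). For the first, write
\[
\mu(t)\,\Eb^\Qb\Big[\frac1{\underline a+I_l(t)}\Big]=\int_0^\infty e^{-\underline aA/\mu(t)}\,\Eb^\Qb\big[e^{-AI_l(t)/\mu(t)}\big]\,\dd A .
\]
The range $A>\mu(t)$ contributes at most $\mu(t)\Eb^\Qb[e^{-I_l(t)}]/\underline a\to0$. On the remaining range, the integrand is at most $C(1+A)^{-\mathfrak q}$. By the reverse Fatou lemma, the upper limit is at most the integral of the right side of \eqref{eq:gamma}, which equals $1/(v_l(u\cdot\nu-\vs/2))$.
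\end{proof}

\section{Proofs of Lemmas \ref{lem:exp} and \ref{lem:replace}}
\label{app:exp}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Since $\bL(t+s)\ge(\bL(t)+\Lambda(s))/2$ and $\Lambda'=|R|$, we have
\[
\int_t^T\frac{|R(s-t)|}{\bL(s)^2}\,\dd s\le\int_0^\infty\frac{4\Lambda'(s)\,\dd s}{(\bL(t)+\Lambda(s))^2}\le\frac4{\bL(t)}.
\]
So the vector $z(t):=5\delta^2\int_t^TR(s-t)^\top\one\,\bL(s)^{-2}\,\dd s$ satisfies $0\le z_l\le20\delta^2/\bL\le\delta/\bL$. By \eqref{eq:rep} and Fubini's theorem,
\[
\int_0^TH\cdot\dd\wn+\delta^2\int_0^T\frac{|\lam|}{\bL^2}\,\dd t=5\delta^2\int_0^T\frac{\Eb|\lam|}{\bL^2}\,\dd t+\Big[\int_0^T(H+z)\cdot\dd\wn-4\delta^2\int_0^T\frac{|\lam|}{\bL^2}\,\dd t\Big].
\]
We have $|H_l+z_l|\le2\delta/\bL$, and $e^x-1-x\le x^2$ for $|x|\le1$. Hence the exponential of the bracket is dominated by the stochastic exponential of $\int(e^{H+z}-\one)\cdot\dd\wn$, whose mean is at most one. Finally, $\Eb|\lam|\le m\overline a\,\bL$.
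\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:replace}]
Put $\bL:=C_0(1+\mu)$ as in \eqref{eq:scales}, and $\delta:=1/20$. Given $c$, define $\eps$ by $24cC_0^2\eps=\delta^2$.

\medskip\noindent
\textbf{Step 1:} Decompose $D$.

We have $D=g*\dd N$, where $g:=\phi_0-vu^\top\Phi$ is integrable. With $\Delta:=R_0-vu^\top$, the relations $R_0-R_0*\phi_0=\phi_0$ and $u^\top K_0=u^\top$ give $g=\Delta-\Delta*\phi_0$. For $A>0$ let
\[
\Theta(t):=(1-t/A)^+\Delta(t),\qquad g_A:=g-(\Theta-\Theta*\phi_0).
\]
The cutoff is Lipschitz with constant $1/A$ and vanishes beyond $A$. Therefore
\[
\int_0^\infty|g_A|\,\dd t\le\int_0^\infty\min\{1,t/A\}\,|g(t)|\,\dd t+\frac1A\int_0^A|\Delta|\,\dd t\int_0^\infty t|\phi_0(t)|\,\dd t .
\]
By \eqref{eq:renewal}, we can fix $A$ so that this is at most $\eps$. Substituting $\dd N=\dd\wn+(a+n\phi_0*\dd N)\,\dd t$ in $\Theta*\dd N$ gives
\[
D=\Theta*\dd\wn+\Theta*a+\big(g_A+(n-1)\Theta*\phi_0\big)*\dd N .
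\]
For $n$ near one, the function $\overline g:=|g_A+(n-1)\Theta*\phi_0|$ has integral at most $2\eps$.

Choose $\vt>0$ with $\vt\sup|\Theta|\le1$ and $\vt\int|\Theta|^2\,\dd t\le\eps$, and define
\[
\Zc:=\vt\,|\Theta*\dd\wn|-\vt^2\,|\Theta|^2*|\lam| .
\]
Then, for a constant $C_\Theta$,
\begin{equation}\label{eq:Dsplit}
|D|\le C_\Theta+\Zc/\vt+\Zc_1,\qquad\Zc_1:=\overline g*\dd|N|+\vt\,|\Theta|^2*|\lam| .
\end{equation}
By taking $t_0\ge A$ large and then $n$ close to one, we can make $\mu(t_0)$ as large as we wish. By \eqref{eq:scales},
\begin{equation}\label{eq:small}
\int_{t_0}^T\frac{\dd t}{\mu^2}\le\frac{C(1+\tau(T))}{\mu(t_0)}.
\end{equation}
In particular, we may assume that $cC_\Theta\int_{t_0}^T\mu^{-2}\,\dd t\le1+\tau(T)$.

\medskip\noindent
\textbf{Step 2:} Bound the contribution of $\Zc_1$.

If $\mu(t_0)\ge1$, then $1/\mu(t)\le2C_0/\bL(s)$ for $t\ge\max\{s,t_0\}$. By Fubini's theorem,
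\[
2c\int_{t_0}^T\frac{\Zc_1}{\mu^2}\,\dd t\le8cC_0^2\eps\int_0^T\frac{2\,\dd|N|+|\lam|\,\dd t}{\bL^2}=\frac{2\delta^2}3\int_0^T\frac{\one\cdot\dd\wn}{\bL^2}+\delta^2\int_0^T\frac{|\lam|}{\bL^2}\,\dd t .
\]
By Lemma \ref{lem:exp} and \eqref{eq:scales}, the exponential of the left side has mean at most $e^{C(1+\tau(T))}$, where $C$ does not depend on $c$.

\medskip\noindent
\textbf{Step 3:} Bound the contribution of $\Zc$.

The norm $|\Theta*\dd\wn|(t)$ is a maximum over $2^m$ choices of signs of stochastic integrals over $[t-A,t]$. For each choice, $e^x-1-x\le x^2$ gives an exponential supermartingale, as in the previous proof. Thus $\Eb[e^{\Zc(t)}\mid\Fc_{t-A}]\le2^m$. By Jensen's inequality,
\[
\Eb\big[e^{x\Zc(t)}\mid\Fc_{t-A}\big]\le2^{mx},\qquad0\le x\le1 .
\]
Let $\varpi:=2c\,\vt^{-1}\mu^{-2}\one_{[t_0,T]}$. By \eqref{eq:small}, we may assume that $A\varpi\le1$ and $\int\varpi\,\dd t\le1+\tau(T)$. Apply Jensen's inequality in $s\in[0,A)$, and then condition successively at the times $s+jA$:
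\begin{align*}
\Eb\exp\Big(\int\varpi\Zc\,\dd t\Big)&\le\frac1A\int_0^A\Eb\exp\Big(\sum_jA\varpi(s+jA)\Zc(s+jA)\Big)\dd s\\
&\le\frac1A\int_0^A2^{m\sum_jA\varpi(s+jA)}\,\dd s\le2^{m(2+\tau(T))}.
\end{align*}
The last inequality holds because $\varpi$ is nonincreasing on its support, so that $\sum_jA\varpi(s+jA)\le A\varpi(t_0)+\int\varpi\,\dd t$.

Combining Steps 2 and 3 with \eqref{eq:Dsplit} by the Cauchy--Schwarz inequality proves the lemma, with $C_1$ independent of $c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abi Jaber et~al.(2021)]{amp}
Abi Jaber, E., Miller, E., and Pham, H. (2021). Markowitz portfolio selection for multivariate affine and quadratic Volterra models. \emph{SIAM Journal on Financial Mathematics}, 12, 369--409.

\bibitem[A\"it-Sahalia et~al.(2015)]{acl}
A\"it-Sahalia, Y., Cacho-Diaz, J., and Laeven, R.~J.~A. (2015). Modeling financial contagion using mutually exciting jump processes. \emph{Journal of Financial Economics}, 117, 585--606.

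\bibitem[A\"it-Sahalia and Hurd(2016)]{ah}
A\"it-Sahalia, Y. and Hurd, T.~R. (2016). Portfolio choice in markets with contagion. \emph{Journal of Financial Econometrics}, 14, 1--28.

\bibitem[Asmussen(2003)]{asmussen}
Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd edition. Springer.

\bibitem[\v{C}ern\'y and Kallsen(2007)]{ck}
\v{C}ern\'y, A. and Kallsen, J. (2007). On the structure of general mean-variance hedging strategies. \emph{Annals of Probability}, 35, 1479--1531.

\bibitem[Confortola et~al.(2016)]{cfj}
Confortola, F., Fuhrman, M., and Jacod, J. (2016). Backward stochastic differential equation driven by a marked point process: An elementary approach with an application to optimal control. \emph{Annals of Applied Probability}, 26, 1743--1773.

\bibitem[Dro and Gnabeyeu(2026)]{dg}
Dro, S.~B. and Gnabeyeu, E. (2026). On explicit solutions to a class of quadratic BSDEJs driven by affine Volterra processes with jumps and applications. arXiv:2604.01300.

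\bibitem[Dupuis and Ellis(1997)]{de}
Dupuis, P. and Ellis, R.~S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

\bibitem[F\"ollmer and Schachermayer(2008)]{fs}
F\"ollmer, H. and Schachermayer, W. (2008). Asymptotic arbitrage and large deviations. \emph{Mathematics and Financial Economics}, 1, 213--249.

\bibitem[Guasoni and Robertson(2012)]{gr}
Guasoni, P. and Robertson, S. (2012). Portfolios and risk premia for the long run. \emph{Annals of Applied Probability}, 22, 239--284.

\bibitem[Haba and Jacquier(2013)]{hj}
Haba, F. and Jacquier, A. (2013). Asymptotic arbitrage in the Heston model. arXiv:1302.6491.

\bibitem[Hardiman et~al.(2013)]{hbb}
Hardiman, S.~J., Bercot, N., and Bouchaud, J.-P. (2013). Critical reflexivity in financial markets: A Hawkes process analysis. \emph{European Physical Journal B}, 86, 442.

\bibitem[Hawkes(1971)]{hawkes}
Hawkes, A.~G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58, 83--90.

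\bibitem[Herrera-Mar\'in(2026)]{hm}
Herrera-Mar\'in, M. (2026). Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. arXiv:2609.38268.

\bibitem[Hobson(2004)]{hobson}
Hobson, D. (2004). Stochastic volatility models, correlation, and the $q$-optimal measure. \emph{Mathematical Finance}, 14, 537--556.

\bibitem[Horst and Xu(2024)]{hx}
Horst, U. and Xu, W. (2024). Functional limit theorems for Hawkes processes. arXiv:2401.11495.

\bibitem[Jaisson and Rosenbaum(2015)]{jr}
Jaisson, T. and Rosenbaum, M. (2015). Limit theorems for nearly unstable Hawkes processes. \emph{Annals of Applied Probability}, 25, 600--631.

\bibitem[Karim et~al.(2025)]{klm}
Karim, R.~S., Laeven, R.~J.~A., and Mandjes, M. (2025). Markovian multivariate Hawkes population processes: Efficient evaluation of moments. arXiv:2506.08775.

\bibitem[Kipnis et~al.(1989)]{kov}
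Kipnis, C., Olla, S., and Varadhan, S.~R.~S. (1989). Hydrodynamics and large deviation for simple exclusion processes. \emph{Communications on Pure and Applied Mathematics}, 42, 115--137.

\bibitem[Lyons et~al.(1995)]{lpp}
Lyons, R., Pemantle, R., and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Annals of Probability}, 23, 1125--1138.

\bibitem[Shen and Zou(2022)]{sz}
Shen, Y. and Zou, B. (2022). Mean-variance portfolio selection in contagious markets. \emph{SIAM Journal on Financial Mathematics}, 13, 391--425. arXiv:2110.09417.

\bibitem[Wang and Wang(2026)]{ww}
Wang, Y. and Wang, X. (2026). Variance-optimal hedging in the rough Hawkes--Heston model. arXiv:2609.08541.

\bibitem[Yor(1980)]{yor}
Yor, M. (1980). Loi de l'indice du lacet brownien, et distribution de Hartman--Watson. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 53, 71--95.

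\end{thebibliography}

\end{document}
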